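\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathbf{e}}

\title{Minimax Rates for Policy Gradients with Competing Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a scarce treatment goes to the highest-scoring agents, and agents can pay to raise their scores, a scoring rule must be judged by its value in equilibrium. Sahoo and Wager showed that the gradient of this value can be estimated consistently if there are finitely many agent types and scores are sufficiently noisy. We determine the minimax rate for this problem. With $N$ agents, and enough noise for best responses to be continuous, the rate is $N^{-(p-1)/(2p)}$ with $p=\gamma+\eta/2$. Here $\gamma\ge1$ measures the smoothness of costs and $\eta\in[0,1]$ measures how diffuse the raw covariates are. In particular, diffuse covariates give the rate $N^{-1/6}$ for arbitrary strongly convex costs, whereas the earlier assumptions admit no uniform rate. A local experiment attains the rate, and no adaptive experiment improves on it. We also prove a central limit theorem, and consistency without the restriction to finitely many types. If covariates are diffuse and agents respond to a moving average of past thresholds, our estimator is consistent at every positive noise level, for almost every scoring rule and capacity.
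\end{abstract}

\section{Introduction}

Many treatments are rationed. A decision maker who can treat only a fixed share of a population typically scores each agent and treats those above a quantile of the scores \citep{bd}. Most methods for learning the scoring rule take the covariates as given \citep{kt,aw}. This is hard to justify in admissions or hiring, where candidates know the rule and prepare for it. Their efforts raise the threshold, and the threshold in turn changes their efforts.

\citet{sw} model this competition and study the \emph{policy gradient} $\tau$, the derivative of the equilibrium value with respect to the scoring rule. In their model, costs of effort are $\alpha$-strongly convex and reported covariates carry Gaussian noise of variance $\sigma^2$. The sensitivity of agents to the threshold is governed by
\begin{equation}\label{eq:rho}
\rho=\frac{1}{\alpha\sigma^2\sqrt{2\pi e}}.
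\end{equation}
Their main result (Theorems 7 and 8 and Corollary 9 in the arXiv version) is that $\tau$ can be estimated consistently by slightly perturbing the policy shown to each agent. It requires finitely many agent types, twice continuously differentiable costs, and $\rho<1/2$. It holds along some unspecified sequence of perturbation sizes and gives no rate. The authors conjecture that finiteness is unnecessary, and they leave open what can be done at low noise.

In this paper we find how accurately $\tau$ can be estimated. We index populations by a smoothness exponent $\gamma\ge1$ for the costs and a diffuseness exponent $\eta\in[0,1]$ for the raw covariates. For every $\rho<1$, the best worst-case error of an experiment on $N$ agents is of order
\begin{equation}\label{eq:main}
N^{-\frac{p-1}{2p}},\qquad p=\gamma+\frac{\eta}{2}.
\end{equation}
Every strongly convex cost has $\gamma=1$, and every distribution has $\eta=0$. At these values there is no uniform rate, even with two types. If the raw covariates have a density of bounded variation, then $\eta=1$ and the rate is $N^{-1/6}$, although costs and best responses need not be differentiable. Heterogeneity is thus worth exactly half a derivative.

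Section~\ref{sec:model} sets out the model. In Section~\ref{sec:mf}, we construct the equilibrium for general type distributions and prove the gain in smoothness behind \eqref{eq:main}. In Section~\ref{sec:finite}, we show that the threshold of a finite system concentrates around the equilibrium, with a bound that does not deteriorate over time. For $\rho<1/2$ we can use the dynamics of \citet{sw}. For larger $\rho$ those dynamics can be unstable, and we let agents respond to a moving average of past thresholds.

In Section~\ref{sec:learn}, we introduce a new estimator. For twice continuously differentiable costs and $\rho<1$, it is consistent for every bounded type distribution, under explicit conditions on the perturbation size. For diffuse covariates, it is consistent at every $\sigma>0$ for almost every scoring rule and capacity. We then prove both halves of \eqref{eq:main} and a central limit theorem. Proofs are in the appendices.

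\subsection{Related Work}

The closest work is \citet{sw}, from which we take the model, the estimand, and the idea of perturbing both the criterion and the threshold. We know of no earlier rate or lower bound for their problem. Their experiment descends from \citet{wx} and \citet{mwx}. The latter prove a central limit theorem for equilibrium effects estimated from price perturbations, assuming that mean outcomes and demands are twice continuously differentiable. Such smoothness does not follow from strong convexity of costs, and our main task is to find how much smoothness does. \citet{munro25} and \citet{ar} study policy effects in centralized markets that clear through cutoffs.

Learning with strategic agents is studied without a capacity constraint by \citet{hardt} and \citet{munro20}, and with rank-based rewards by \citet{liu}. \citet{jag} show that noisy perception of a classifier makes aggregate behavior smooth. The smoothing that we quantify comes instead from heterogeneity in raw covariates, and we identify its exact order.

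For a function that is assumed to be $p$-smooth and is observed through a noisy oracle, the tradeoff that produces the exponent $(p-1)/(2p)$ is classical; see \citet{pt}, \citet{lam} and \citet{akh}. These results give neither half of \eqref{eq:main}. We must determine $p$ from the primitives, and handle observations that interact through the threshold. Our lower bound must also use populations of optimizing agents whose full covariate vectors are observed.

Several of our tools are borrowed. Averaging iterates to stabilize a fixed-point iteration goes back to \citet{mann}. Our estimator discards outcomes near the cutoff, as in donut regression discontinuity designs \citep{barreca}, and restores their contribution by Richardson extrapolation. The proof of Theorem~\ref{theo:smooth} isolates a stationary region and integrates by parts elsewhere. This is the device behind van der Corput's lemma, and a similar splitting yields half a derivative in the averaging lemma of \citet{golse}.

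\subsection{Motivating Example}

We keep the admissions example of \citet{sw}. A college with a fixed number of seats wants to know whether moving weight from test scores to grades would improve its class, once applicants and the cutoff have adjusted. It can show slightly different weights to different applicants. It must decide how different they should be, and how far to trust the answer.

The difficulty is that an applicant's reaction to new weights depends on the curvature of her cost at the effort she has chosen, and curvature can be erratic. Applicants with different backgrounds choose different efforts, so these irregularities tend to average out. The averaging is weakest among applicants with roughly even odds of admission. Their incentive is near its peak, so they all face nearly the same incentive. This group limits the gain to half a derivative.

\section{Model}\label{sec:model}

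\subsection{Dynamic Model}

Fix $d\ge2$ and $q\in(0,1)$. A policy is a pair $\theta=(\beta,s)$ with $\beta\in\R^d\setminus\{0\}$ and $s\in\R$. An agent who is shown $\theta$ expects treatment if her score $\beta^TX$ exceeds $s$, and reports covariates $X(\theta)$. Her potential outcomes are $Y(0)$ and $Y(1)$, and $\Delta=Y(1)-Y(0)$.

The decision maker uses a criterion $\beta_0$ with $|\beta_0|=1$. At step $t$, a new cohort responds to the posted threshold $S^{t-1}$. Agents who score above the cohort's $q$-th quantile $R^t$ are treated, and the next posted threshold is
\begin{equation}\label{eq:dyn}
S^t=(1-a)S^{t-1}+aR^t,\qquad a\in(0,1].
\end{equation}
The case $a=1$ is the model of \citet{sw}. Define the treated share and the value by
\[
\Pi(\theta)=\PP\big(\beta^TX(\theta)>s\big),\qquad V(\theta)=\E\, Y\big(\I(\beta^TX(\theta)>s)\big).
\]

\begin{defi}[Policy Gradient]
The equilibrium threshold $s(\beta)$ solves $\Pi(\beta,s)=1-q$, and the equilibrium value is $V_{\rm eq}(\beta)=V(\beta,s(\beta))$. The policy gradient is $\tau=\nabla V_{\rm eq}(\beta_0)$. We write $s_0=s(\beta_0)$ and $\theta_0=(\beta_0,s_0)$.
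\end{defi}

None of these objects depends on $a$. Positive multiples of $\theta$ describe the same rule, so $\tau$ is also the gradient of $V_{\rm eq}$ on the unit sphere.

\subsection{Agent Behavior}

Each agent draws raw covariates, a cost function and outcomes $(Z,c,Y(0),Y(1))$ from a distribution $F$. She chooses $x^*\in\R^d$ at cost $c(x^*-Z)$ and reports $X=x^*+\epsilon$, where $\epsilon\sim N(0,\sigma^2\mathbf I_d)$ is independent of everything else. Treatment is worth one unit to her. With $\Phi$ and $\phi$ the standard normal CDF and density, her effort $x^*-Z$ therefore attains
\begin{equation}\label{eq:M}
M(Z,\theta)=\min_{y\in\R^d}\Big\{c(y)+\Phi\Big(\frac{s-\beta^T(Z+y)}{\sigma|\beta|}\Big)\Big\}.
\end{equation}
Ties are broken by a fixed measurable rule that depends only on the objective in \eqref{eq:M}.

\begin{assumption}\label{as:basic}
Almost surely, $|Z|\le L$, and $c:\R^d\to[0,\infty]$ is lower semicontinuous and $\alpha$-strongly convex with $c(0)=0$. For $w\in\{0,1\}$, we have $|\E[Y(w)\mid Z,c]|\le L$ and $\E Y(w)^2\le L^2$.
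\end{assumption}

Costs may have kinks or be infinite, so some entries of an application may be impossible to change. The finite second moment is our only addition to the assumptions of \citet{sw}. They restrict $x^*$ to a compact set and assume that it lies in the interior. For $\rho<1$ the objective is convex, so this gives the same best response as \eqref{eq:M}.

Let $\psi(x)=\sup_y\{x^Ty-c(y)\}$ be the conjugate of $c$. Then $\nabla\psi(x)$ is the effort supplied at marginal reward $x$. Let $H^\gamma$ be the H\"older space of functions with bounded derivatives up to order $j=\lceil\gamma\rceil-1$, those of order $j$ being $(\gamma-j)$-H\"older. Thus $H^1$ consists of bounded Lipschitz functions.

\begin{assumption}[Smoothness $\gamma\ge1$]\label{as:smooth}
Almost surely, $\nabla\psi$ has $H^\gamma$ norm at most $L$ on the ball $\{|x|\le1/\sigma\}$.
\end{assumption}

\begin{assumption}[Diffuseness $0\le\eta\le1$]\label{as:diffuse}
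For $\omega\in\{1,\Delta\}$, every $z\ne0$ and every measurable $g$ with $|g|\le1$,
\[
\big|\E\big[\omega\,\{g(Z+z,c)-g(Z,c)\}\big]\big|\le L|z|^\eta .
\]
\end{assumption}

For $\gamma=1$ and $\eta=0$, both assumptions follow from Assumption~\ref{as:basic} after enlarging $L$. Assumption~\ref{as:diffuse} holds with $\eta=1$ if, given $c$, the density of $Z$ and its product with $\E[\Delta\mid Z,c]$ have uniformly bounded variation. An example is an applicant pool with uniformly distributed baseline scores and Lipschitz returns to admission. Smaller $\eta$ allows unbounded densities, and $\eta=0$ allows atoms.

Let $\mathcal F(\gamma,\eta,L)$ be the class of $F$ that satisfy all three assumptions. We call $F$ \emph{diffuse} if Assumption~\ref{as:diffuse} holds with $\eta=1$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,q,\sigma,\alpha,\gamma,\eta,L,a$ and the degree $m$ introduced below.

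\subsection{Properties of Agent Best Response}

Write $\bar\beta=\beta/|\beta|$. For an agent with raw covariates $z$, define her standardized shortfall before and after effort, and an auxiliary function $k$, by
\[
v=\frac{s-\beta^Tz}{\sigma|\beta|},\qquad u=u(z,\theta)=\frac{s-\beta^Tx^*}{\sigma|\beta|},\qquad k(u,\beta)=\frac{1}{\sigma}\bar\beta^T\nabla\psi\Big(\frac{\phi(u)\bar\beta}{\sigma}\Big).
\]

\begin{prop}\label{prop:br}
Under Assumption~\ref{as:basic}, a best response exists, and every best response satisfies
\begin{equation}\label{eq:foc}
x^*=z+\nabla\psi\big(\phi(u)\bar\beta/\sigma\big),\qquad u+k(u,\beta)=v.
\end{equation}
Moreover, $|x^*-z|$ and $|k|$ are at most $C$, and $k$ is $\rho$-Lipschitz in $u$.

(a) Consider two problems with the same cost, with data $(v_1,\bar\beta_1)$ and $(v_2,\bar\beta_2)$. If $v_2-v_1>2|\bar\beta_2-\bar\beta_1|/(\alpha\sigma^2)$, then $u_2\ge u_1$. If $\bar\beta_1=\bar\beta_2$ and $v_2>v_1$, then $u_2-u_1\ge(v_2-v_1)/(1+\rho)$.

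(b) If $\rho<1$, then \eqref{eq:foc} has a unique solution, and the slopes of $u$ as a function of $v$ lie in $[1/(1+\rho),1/(1-\rho)]$. Under Assumption~\ref{as:smooth}, $u$ is bounded in $H^\gamma$ and $M$ is bounded in $H^{\gamma+1}$ on compact sets of $(z,\theta)$, uniformly over costs. Also, $\nabla_zM=-\phi(u)\bar\beta/\sigma$.
\end{prop}

Part (b) extends Proposition 1 of \citet{sw}. Part (a) holds at every noise level, including those at which best responses jump.

\section{Mean-Field Results}\label{sec:mf}

Integrating out the noise gives
\begin{equation}\label{eq:PiV}
\Pi(\theta)=1-\E\,\Phi(u(Z,\theta)),\qquad V(\theta)=\E Y(1)-\E\big[\Delta\,\Phi(u(Z,\theta))\big].
\end{equation}
We call the equilibrium \emph{regular} if $\Pi$ and $V$ are differentiable at $\theta_0$.

\begin{theo}\label{theo:eq}
Suppose that Assumption~\ref{as:basic} holds, and that $\rho<1$ or $F$ is diffuse. Then $s(\beta)$ exists and is unique, and $\Pi$, $V$ and $s(\cdot)$ are locally Lipschitz. At a regular equilibrium, $\partial_s\Pi\le-1/C$, the policy gradient exists, and
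\begin{equation}\label{eq:tau}
\nabla s=-\frac{\nabla_\beta\Pi}{\partial_s\Pi},\qquad \tau=\nabla_\beta V-\lambda\nabla_\beta\Pi,\qquad\text{where }\lambda=\frac{\partial_sV}{\partial_s\Pi}.
\end{equation}
The equilibrium is regular

(i) for every $(\beta_0,q)$, if $\rho<1$ and costs are twice continuously differentiable;

(ii) for almost every $(\beta_0,q)$, if $F$ is diffuse, whatever the value of $\sigma>0$.
\end{theo}

Formula \eqref{eq:tau} is the decomposition of \citet{sw} into a model gradient and an equilibrium gradient. The number $\lambda$ is the value of an extra seat. The next result is the main structural fact of the paper: the aggregates $\Pi$ and $V$ are smoother than the best responses that they average.

\begin{theo}\label{theo:smooth}
Let $\rho<1$, $F\in\mathcal F(\gamma,\eta,L)$ and $p=\gamma+\eta/2>1$. Then the equilibrium is regular. For $f\in\{\Pi,V\}$ and $0<r\le1/2$, there is a polynomial $P_r$ of degree at most $\lceil\gamma\rceil$, with the same value and gradient as $f$ at $\theta_0$, such that
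\[
\sup_{|\theta-\theta_0|\le r}|f(\theta)-P_r(\theta)|\le Cr^p .
\]
On the same ball, $f$ is within $Cr^{p'}$ of its linearization at $\theta_0$, where $p'=\min\{p,3/2\}$.
\end{theo}

The proof rests on the identity $\nabla_zM=-\phi(u)\bar\beta/\sigma$. It says that $\phi(u)$ is a derivative, in the raw covariates, of a function with one more order of smoothness. Averaging over $Z$ can undo that derivative. To pass from $\phi(u)$ to $\Phi(u)$ we must divide by $\phi'(u)$, which vanishes at $u=0$. This is where the applicants with even odds enter.

\section{Finite-Sample Approximation}\label{sec:finite}

We treat the finite system and the experiment together. Fix an integer $m\ge1$ and a perturbation size $0\le b\le1/(2\sqrt d)$. At each step, $n$ new agents are drawn from $F$. Agent $i$ receives an independent perturbation $U_i=(\zeta_i,\xi_i)\in\R^d\times\R$. Its coordinates are independent and uniform on the $m+1$ points $-1,-1+2/m,\dots,1$. She is shown
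\[
\theta_i=(\beta_i,s_i)=(\beta_0+b\zeta_i,\;S^{t-1}+b\xi_i),
\]
and her score is $\beta_i^TX_i-b\xi_i$. The cutoff $R^t$ is the $\lceil qn\rceil$-th smallest score. Agents above it are treated, and $S^t$ is given by \eqref{eq:dyn}, starting from a fixed $S^0$. For $m=1$ these are the Rademacher perturbations of \citet{sw}, and $b=0$ gives the unperturbed system.

\begin{theo}\label{theo:finite}
Suppose that Assumption~\ref{as:basic} holds. Suppose also that either $a<2(1-\rho)$, or $F$ is diffuse and $a\le a_0$ for a constant $a_0=a_0(d,q,\sigma,\alpha,L)>0$. Let $D_b=|\E\,\Pi(\theta_0+bU_i)-\Pi(\theta_0)|$. There is a constant $\kappa\in(0,1)$ such that, for all $n\ge1$, $t\ge0$ and $x>0$,
\[
\PP\big(|S^t-s_0|>\kappa^t|S^0-s_0|+CD_b+x\big)\le2e^{-nx^2/C}.
\]
\end{theo}

Take $a=1$ and $b=0$. The condition is then $\rho<1/2$, and $S^{t_n}\to s_0$ in probability for every sequence $t_n\to\infty$. This removes both the finiteness of types and the growth restriction on $t_n$ from Corollary 5 of \citet{sw}.

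The constant in $a<2(1-\rho)$ cannot be improved. Take a single type with $c(y)=\alpha|y|^2/2$, and let $q=\Phi(1)$, so that equilibrium requires $u=1$. The mean-field update is $s\mapsto s+a\sigma(1-u)$. For $\rho<1$ its slope at $s_0$ is $1-a/(1-\rho)$, so the equilibrium is repelling when $a>2(1-\rho)$. For $\rho>1$, the objective in \eqref{eq:M} has second derivative $\alpha(1-\rho)<0$ along $\beta_0$ at $u=1$. No agent chooses this point, and there is no equilibrium.

\section{Estimating the Policy Gradient}\label{sec:learn}

We run the experiment for $t_0$ burn-in steps and keep the data of the next $T\ge1$ cohorts. Let $N=nT$. Throughout, we assume the conditions of Theorem~\ref{theo:finite}, together with $b>0$, $|S^0|\le L$ and $\kappa^{t_0}\le b^2$.

Let $G_i=\beta_i^TX_i-s_i$ be the margin by which agent $i$ clears the threshold shown to her. She is treated when $G_i>R^t-S^{t-1}$, so her observed outcome $Y_i$ depends on the other agents. However, this matters only when $G_i$ is small. We discard those outcomes and extrapolate over the gap, by setting
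\begin{equation}\label{eq:donut}
I_i=\I(G_i>0),\qquad \tilde Y_i=Y_i\sum_{j=1}^{2m+2}(-1)^{j-1}\binom{2m+2}{j}\,\I\big(|G_i|>j\sqrt b\big).
\end{equation}
The extrapolation is accurate however rough the costs are, because the margins have Gaussian noise.

Let $\hat\Pi$ and $\hat V$ be the least squares fits of $I_i$ and $\tilde Y_i$ by polynomials of degree at most $m$ in $\theta_i$. Let $\hat s$ be the solution of $\hat\Pi(\beta_0,s)=1-q$ nearest to $S^{t_0}$. This step corrects for the shift in the equilibrium caused by the experiment itself. Our estimator is
\begin{equation}\label{eq:est}
\hat\tau=\Big(\nabla_\beta\hat V-\frac{\partial_s\hat V}{\partial_s\hat\Pi}\,\nabla_\beta\hat\Pi\Big)(\beta_0,\hat s),
\end{equation}
with $\hat\tau=0$ if any step is undefined. It needs no density estimate, and for $m=1$ it consists of two linear regressions.

\begin{theo}\label{theo:cons}
At a regular equilibrium, $\hat\tau\to\tau$ in probability whenever $b\to0$ and $nb^2/\log(2T)\to\infty$. In particular, this holds in cases (i) and (ii) of Theorem~\ref{theo:eq}.
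\end{theo}

With $a=m=T=1$, case (i) gives the consistency result of \citet{sw}, for our estimator, without the restriction to finitely many types. Case (ii) also removes the noise condition. We now turn to rates, using the loss $\ell(\hat\tau,\tau)=\min\{1,|\hat\tau-\tau|\}$.

\begin{theo}\label{theo:upper}
Let $\rho<1$, $p=\gamma+\eta/2>1$ and $m=\lceil\gamma\rceil$. For every $F\in\mathcal F(\gamma,\eta,L)$ and $b\le1/C$,
\begin{equation}\label{eq:upper}
\E\,\ell(\hat\tau,\tau)\le C\Big(b^{p-1}+\frac1{b\sqrt N}+Te^{-nb^2/C}\Big).
\end{equation}
If $F$ is fixed, $nb^2/\log(2T)\to\infty$ and $Nb^{2p}\to0$, then
\[
b\sqrt N\,(\hat\tau-\tau)\;\Rightarrow\;N\Big(0,\;\varpi_m\operatorname{Var}\big(Y(W)-\lambda W\big)\,\big(\mathbf I_d+\nabla s\,\nabla s^T\big)\Big).
\]
Here $W=\I(\beta_0^TX(\theta_0)>s_0)$. The constant $\varpi_m$ depends only on $m$ and $d$, and $\varpi_1=1$.
\end{theo}

For the lower bound we give the analyst more power. An \emph{experiment on $N$ agents} shows each agent in turn any policy, chosen using all earlier data and external randomness. It then observes her covariates $X$ and \emph{both} potential outcomes. This includes the design above, with burn-in agents counted.

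\begin{theo}\label{theo:lower}
Let $\rho<1$, $\gamma\ge1$, $\eta\in[0,1]$ and $p=\gamma+\eta/2$. Let $L\ge L_0(d,q,\sigma,\alpha,\gamma,\eta)$ and $N\ge1$.

(a) There are $F_+,F_-\in\mathcal F(\gamma,\eta,L)$, with infinitely differentiable costs, such that every estimator $\check\tau$ based on an experiment on $N$ agents has
\[
\max_{F\in\{F_+,F_-\}}\E_F\,\ell(\check\tau,\tau(F))\ge C^{-1}N^{-\frac{p-1}{2p}}.
\]
For $\eta=0$, each population has two types.

(b) Let $0<b\le1/2$. There are two populations, each with two types and quadratic costs, that satisfy Assumption~\ref{as:basic}, share the same $\theta_0$, and have the following property. If every policy shown lies within distance $b$ of $\theta_0$, the maximum risk is at least $C^{-1}\min\{1,1/(b\sqrt N)\}$.
\end{theo}

Part (a) with $\gamma=1$ and $\eta=0$ shows that no estimator is uniformly consistent under the assumptions of \citet{sw}. Part (b) shows that the term $1/(b\sqrt N)$ is unavoidable in a local experiment.

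\begin{coro}\label{coro:minimax}
Under the conditions of Theorem~\ref{theo:lower}, with $p>1$, the minimax risk over $\mathcal F(\gamma,\eta,L)$ among experiments on $N$ agents is of order $N^{-(p-1)/(2p)}$. The estimator \eqref{eq:est} attains this order with $a<2(1-\rho)$, $m=\lceil\gamma\rceil$, $b=N^{-1/(2p)}$ and $t_0=T$, provided that $C\log n\le T\le n^{\upsilon}$ for a fixed $\upsilon\in(0,p-1)$.
\end{coro}

\section{Discussion}

The accuracy with which a policy gradient can be learned under competition depends on the regularity of costs and on the diffuseness of the population, through the single number $\gamma+\eta/2$. Finite-type populations are therefore among the least favorable. For a diffuse population about whose costs only strong convexity is known, Rademacher perturbations of size $N^{-1/3}$ are rate-optimal.

Several questions remain. For $\rho\ge1$ we prove consistency only for almost every $(\beta_0,q)$, and we have no rate. Our choice of $b$ uses knowledge of $p$, and we have not tracked how the constants depend on the dimension. The weights in \eqref{eq:donut} grow quickly with $m$, so the performance of high-order versions in moderate samples needs separate study. Finally, our results concern the gradient at one criterion, and we have not analyzed the optimization procedure that uses it.

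\appendix

\section{Standard Results}

\begin{lemm}[\citealp{rw}, Chapters 11 and 12]\label{lem:conj}
A proper lower semicontinuous convex function $c$ is $\alpha$-strongly convex if and only if its conjugate $\psi$ has a $(1/\alpha)$-Lipschitz gradient. In that case, $y=\nabla\psi(x)$ if and only if $x\in\partial c(y)$, and then $c(y)=x^Ty-\psi(x)$.
\end{lemm}

\begin{lemm}[Hahn--Banach and Riesz]\label{lem:dual}
Let $f$ be continuous on a closed ball. Its uniform distance from the polynomials of degree at most $m$ equals the supremum of $\nu(f)=\int f\,d\nu$ over signed measures $\nu$ on the ball that have total variation at most one and annihilate these polynomials.
\end{lemm}

\begin{lemm}[Le Cam; see \citealp{tsy}, Chapter 2]\label{lem:lecam}
Suppose that two laws for the data have Kullback--Leibler divergence at most $1/2$ and parameters $\tau_+$ and $\tau_-$. For a metric loss $\ell$, every estimator has risk at least $\ell(\tau_+,\tau_-)/4$ under one of them.
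\end{lemm}

We also use Hoeffding's inequality, the sub-Gaussian norm and its equivalence with Gaussian tail bounds \citep[Chapter 2]{ver}, and the martingale central limit theorem. The last states that the sum of a martingale difference array is asymptotically normal if its conditional covariance converges in probability to a constant and the conditional Lindeberg condition holds \citep[Corollary 3.1]{hh}.

\section{Proofs of Agent Results}

\subsection{Proof of Proposition~\ref{prop:br}}

The objective $c(y)+\Phi(v-\bar\beta^Ty/\sigma)$ is lower semicontinuous and coercive, so it has a minimizer. Every minimizer satisfies $\phi(u)\bar\beta/\sigma\in\partial c(y)$, which gives \eqref{eq:foc} by Lemma~\ref{lem:conj}. The same lemma shows that $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla\psi$ is $(1/\alpha)$-Lipschitz. The bounds follow, since $\sup|\phi'|=1/\sqrt{2\pi e}$.

\paragraph{Part (a).} For $j=1,2$ and $l\in[0,1]$, let $y_j(l)=\nabla\psi(l\bar\beta_j/\sigma)$ and $g_j(l)=\bar\beta_j^Ty_j(l)/\sigma$. Each $g_j$ is nondecreasing and Lipschitz, and $|g_2-g_1|\le2|\bar\beta_2-\bar\beta_1|/(\alpha\sigma^2)$. The effort $y_j(l)$ leaves the shortfall $h_j(l)=v_j-g_j(l)$, and it costs
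\[
c(y_j(l))=l\,g_j(l)-\psi(l\bar\beta_j/\sigma)=\int_0^lx\,dg_j(x).
\]
By hypothesis $h_2>h_1$ on $[0,1]$. By \eqref{eq:foc}, the chosen effort is $y_j(\phi(u_j))$, and $h_j(\phi(u_j))=u_j$.

Suppose that $u_2<u_1$. We have $h_1(\phi(u_2))<u_2$ and $h_2(\phi(u_1))>u_1$, so both $h_j$ take every value $w\in[u_2,u_1]$. Let $l_j(w)$ be the least solution of $h_j(l)=w$. Since the $h_j$ are nonincreasing and $h_2>h_1$, we have $l_2(w)>l_1(w)$. By a change of variables, reducing the shortfall from $u_1$ to $u_2$ along the curve $y_j$ costs $\int_{u_2}^{u_1}l_j(w)\,dw$. Optimality of $u_2$ in the second problem and of $u_1$ in the first gives
\[
\int_{u_2}^{u_1}l_2(w)\,dw\le\Phi(u_1)-\Phi(u_2)\le\int_{u_2}^{u_1}l_1(w)\,dw,
\]
a contradiction. Hence $u_2\ge u_1$. If $\bar\beta_1=\bar\beta_2$, then \eqref{eq:foc} gives $v_2-v_1\le(1+\rho)(u_2-u_1)$.

\paragraph{Part (b).} The map $u\mapsto u+k(u,\beta)$ has slopes in $[1-\rho,1+\rho]$. This gives uniqueness, the bounds on slopes, and a local Lipschitz bound for $u$ in $(z,\theta)$. Under Assumption~\ref{as:smooth}, $k$ is locally bounded in $H^\gamma$. If $\gamma>1$, the implicit function theorem gives
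\[
\nabla u=\frac{\nabla v-(\nabla k)(u,\beta)}{1+\partial_uk(u,\beta)},
\]
where gradients are in $(z,\theta)$ and $\nabla k$ holds $u$ fixed. The denominator is at least $1-\rho$. So a bound for $u$ in $H^j$, with $j\ge1$, yields a bound in $H^{\min\{\gamma,j+1\}}$. By induction $u$ is bounded in $H^\gamma$, and by \eqref{eq:foc} so is the optimal effort.

Evaluate the objectives at two nearby values of $(z,\theta)$ at each other's minimizers. Since the minimizer is continuous, this shows that $M$ is differentiable, and that $\nabla M$ is the gradient of the second term of \eqref{eq:M} with $y$ held at its optimum. This gradient is a smooth function of $(z,\theta,y)$, so $\nabla M$ is bounded in $H^\gamma$. Its $z$-component is $-\phi(u)\bar\beta/\sigma$. Finally, $0\le M\le1$. \qed

\section{Proofs of Mean-Field Results}

\subsection{Proof of Theorem~\ref{theo:eq}}

\paragraph{Lipschitz continuity.} For $\rho<1$, this follows from \eqref{eq:PiV} and Proposition~\ref{prop:br}(b) with $\gamma=1$. Suppose instead that $F$ is diffuse. Take distinct $\theta,\tilde\theta$ in a compact set, and let $r$ be a large constant multiple of $|\tilde\theta-\theta|$. By Proposition~\ref{prop:br}(a), both $u(Z,\theta)$ and $u(Z,\tilde\theta)$ lie between $u(Z+r\bar\beta,\theta)$ and $u(Z-r\bar\beta,\theta)$. Assumption~\ref{as:diffuse} then gives
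\[
\E\big|\Phi(u(Z,\tilde\theta))-\Phi(u(Z,\theta))\big|\le\E\big[\Phi(u(Z-r\bar\beta,\theta))-\Phi(u(Z+r\bar\beta,\theta))\big]\le2Lr.
\]
Since $|\E[\Delta\mid Z,c]|\le2L$, both $\Pi$ and $V$ are locally Lipschitz.

\paragraph{Equilibrium and gradient.} Both $|u-v|$ and $|Z|$ are bounded. So $\Pi(\beta,\cdot)$ runs from $1$ to $0$, and it takes the value $1-q$ only where $|s|\le C|\beta|$. On compact sets $u$ is bounded, so by Proposition~\ref{prop:br}(a) the slopes of $\Pi$ in $s$ are negative and bounded away from zero. Thus $s(\beta)$ exists, is unique, and is locally Lipschitz. At a regular equilibrium, expanding $\Pi(\beta,s(\beta))=1-q$ at $\theta_0$ gives the formula for $\nabla s$. The chain rule then gives $\tau$.

\paragraph{Regularity.} In case (i), $\nabla\psi=(\nabla c)^{-1}$ is continuously differentiable. Hence so is $u$, with a derivative bounded uniformly over costs, and we may differentiate \eqref{eq:PiV} under the expectation.

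In case (ii), Rademacher's theorem shows that $\Pi$ and $V$ are differentiable outside a null set. By scale invariance this set is a cone. So for almost every unit $\beta_0$, the exceptional values of $s$ form a null set. Its image under the locally Lipschitz map $s\mapsto1-\Pi(\beta_0,s)$ is a null set of values of $q$. \qed

\subsection{Proof of Theorem~\ref{theo:smooth}}

Let $m=\lceil\gamma\rceil$, and let $\nu$ be a measure on $\{|\theta-\theta_0|\le r\}$ as in Lemma~\ref{lem:dual}. By Taylor's theorem, $|\nu(h)|\le Cr^{\gamma'}$ whenever $h$ is bounded in $H^{\gamma'}$ and $\gamma'\le m+1$. Fix a cost. For $|z|\le L+1$, put
\[
u_z=u(z,\cdot),\qquad u_0(z)=u(z,\theta_0),\qquad g(z)=\nu(\Phi\circ u_z).
\]
All bounds below are uniform in $z$ and in the cost. By \eqref{eq:PiV}, $\nu(f)=-\E[\omega\,g(Z)]$, with $\omega=1$ for $f=\Pi$ and $\omega=\Delta$ for $f=V$. Proposition~\ref{prop:br}(b) gives
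\begin{equation}\label{eq:gsup}
|g|\le Cr^\gamma .
\end{equation}

\paragraph{Step 1: writing $u_0g$ as a derivative.} We claim that, for $h\in\{\Phi,\phi\}$,
\begin{equation}\label{eq:chain}
\nu(h\circ u_z)=h'(u_0)\,\nu(u_z)+O(r^{\gamma+1}).
\end{equation}
Let $P$ be the Taylor polynomial of $u_z$ of degree $m-1$ at $\theta_0$. On the ball, $u_z-P=O(r^\gamma)$, and both $u_z$ and $P$ are within $O(r)$ of $u_0$. Hence
\[
h(u_z)=h(P)+h'(u_0)(u_z-P)+O(r^{\gamma+1}).
\]
Now $\nu(P)=0$, and $\nu(h\circ P)=O(r^{m+1})$ because $h\circ P$ is smooth. This proves \eqref{eq:chain}.

Since $\phi'(x)=-x\phi(x)$ and $u_0$ is bounded, \eqref{eq:chain} gives $u_0g=-\nu(\phi\circ u_z)+O(r^{\gamma+1})$. Define
\[
K(z)=\int\frac{\sigma|\beta|}{\beta^T\beta_0}\,M(z,\theta)\,\nu(d\theta),
\]
noting that $\beta^T\beta_0\ge1/2$ on the ball. By Proposition~\ref{prop:br}(b), the integrand is bounded in $H^{\gamma+1}$, and $\beta_0^T\nabla K=-\nu(\phi\circ u_z)$. Therefore
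\begin{equation}\label{eq:key}
u_0\,g=\beta_0^T\nabla K+O(r^{\gamma+1}),\qquad |K|\le Cr^{\gamma+1}.
\end{equation}

\paragraph{Step 2: integrating along $\beta_0$.} Take any segment in $\{|z|\le L+1\}$ parallel to $\beta_0$. Along it, $u_0$ is Lipschitz and decreasing, with slopes at most $-1/C$. The part where $|u_0|\le\sqrt r$ thus has length at most $C\sqrt r$. By \eqref{eq:gsup}, it contributes at most $Cr^{\gamma+1/2}$ to the integral of $g$.

At most two pieces remain. On each, $1/u_0$ is monotone, has constant sign, and is at most $r^{-1/2}$ in size. Divide \eqref{eq:key} by $u_0$ and integrate by parts. The piece contributes at most $3r^{-1/2}\sup|K|+Cr^{\gamma+1/2}$. It follows that the antiderivative
\[
\bar g(z)=\int_{-\beta_0^Tz}^{0}g(z+t\beta_0)\,dt
\quad\text{satisfies}\quad |\bar g(z)|\le Cr^{\gamma+1/2}\quad\text{for }|z|\le L+1.
\]

\paragraph{Step 3: averaging over the population.} Put $l=\sqrt r\le1$. For $|Z|\le L$,
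\[
g(Z)=\frac1l\int_0^l\{g(Z)-g(Z+t\beta_0)\}\,dt+\frac{\bar g(Z+l\beta_0)-\bar g(Z)}{l}.
\]
Extend $g$ and $\bar g$ by zero outside $\{|z|\le L+1\}$, and apply Assumption~\ref{as:diffuse} to both terms. This gives
\[
|\nu(f)|\le C\big(l^\eta r^\gamma+l^{\eta-1}r^{\gamma+1/2}\big)\le Cr^p.
\]
By Lemma~\ref{lem:dual}, some polynomial $\tilde P_r$ of degree at most $m$ is within $Cr^p$ of $f$ on the ball of radius $r$.

\paragraph{Step 4: identifying the linear part.} Expand these polynomials in powers of $\theta-\theta_0$. By equivalence of norms on polynomials, the coefficients of degree $j$ in $\tilde P_r-\tilde P_{r/2}$ are $O(r^{p-j})$. The coefficients of $\tilde P_{1/2}$ are bounded. Sum over dyadic $r$. Since $p>1$, the linear coefficients converge to a vector $g_*$, with error $O(r^{p-1})$. The coefficients of degree $j\ge2$ are $O(r^{p'-j})$, and the constant term is $f(\theta_0)+O(r^p)$.

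Consequently, $f(\theta)=f(\theta_0)+g_*^T(\theta-\theta_0)+O(r^{p'})$ on the ball, and so $\nabla f(\theta_0)=g_*$. Replacing the affine part of $\tilde P_r$ by this linearization changes it by $O(r^p)$ and gives $P_r$. For other $r$, use the next larger dyadic radius. \qed

\section{Proofs of Finite-Sample Approximation Results}

\subsection{Proof of Theorem~\ref{theo:finite}}

Given $S^{t-1}=s$, the margins $G_i=\beta_i^TX_i-s_i$ are i.i.d., and
\begin{equation}\label{eq:margin}
G_i=\sigma|\beta_i|\,\{\epsilon_i'-u(Z_i,\theta_i)\},
\end{equation}
where $\epsilon_i'$ is standard normal and independent of the agent's draw from $F$ and of $U_i$. Let $\mu(s)$ be the $q$-th quantile of their law. The score is $s+G_i$, so
\begin{equation}\label{eq:rec}
S^t=S^{t-1}+a\mu(S^{t-1})+aE_t,
\end{equation}
where $E_t$ is the error of the sample quantile.

Efforts are bounded, and $1/2\le|\beta_i|\le3/2$. So for every $s$, the score is a mixture of normal laws with means in $[-C,C]$ and standard deviations in $[\sigma/2,3\sigma/2]$. Uniformly in $s$, its $q$-th quantile is therefore bounded, its tails are sub-Gaussian, and its density is bounded below on each compact set.

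\paragraph{Contraction.} By \eqref{eq:margin} and Proposition~\ref{prop:br}(a), raising $s$ by $r>0$ lowers every margin by at least $r/(1+\rho)$. The same is then true of $\mu$. If $\rho<1$, the decrease is at most $\Lambda r$ with $\Lambda=1/(1-\rho)$.

Suppose instead that $F$ is diffuse. Raising $s$ by $r$ has the same effect on the margin as replacing $Z_i$ by $Z_i-r\beta_i/|\beta_i|^2$. By Assumption~\ref{as:diffuse}, the CDF of the margin changes by at most $2Lr$. The lower bound on the density then shows that $\mu$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(d,q,\sigma,\alpha,L)$. Take $a_0=\min\{1,1/\Lambda\}$.

In both cases $a\Lambda<2$, and the slopes of $s\mapsto s+a\mu(s)$ lie in $[1-a\Lambda,\,1-a/(1+\rho)]$. This map is therefore a contraction, with some constant $\kappa<1$. At $s=s_0$ we have $|\PP(G_i\le0)-q|=D_b$, so the density bound also gives $|\mu(s_0)|\le CD_b$.

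\paragraph{Sampling error.} Condition on $S^{t-1}$. For $x$ up to any fixed $x_0$, Hoeffding's inequality and the density bound give $\PP(|E_t|>x)\le2e^{-nx^2/C}$. For $x>x_0$, the event $|E_t|>x$ requires at least $n\min\{q,1-q\}$ scores to lie more than $x$ from the population quantile. Its probability is at most $2^n\exp(-n\min\{q,1-q\}x^2/C)$, which has the same form once $x_0$ is large. So $E_t$ has sub-Gaussian norm at most $C/\sqrt n$.

Iterating \eqref{eq:rec} gives
\[
|S^t-s_0|\le\kappa^t|S^0-s_0|+\frac{|\mu(s_0)|}{1-\kappa}+\sum_{j=1}^t\kappa^{t-j}|E_j|.
\]
By the triangle inequality, the last sum has sub-Gaussian norm at most $C/\sqrt n$. \qed

\section{Proofs of Learning Results}

\subsection{Proof of Theorems~\ref{theo:cons} and~\ref{theo:upper}}

For $f\in\{\Pi,V\}$, choose a polynomial $Q_f$ of degree at most $m$ with $Q_f(0)=0$, $\nabla Q_f(0)=\nabla f(\theta_0)$, and
\begin{equation}\label{eq:Q}
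\sup_{|w|\le d+2}\big|f(\theta_0+bw)-f(\theta_0)-bQ_f(w)\big|\le b\,h_b .
\end{equation}
For Theorem~\ref{theo:cons}, take $Q_f$ linear, so that we may take $h_b\to0$. For Theorem~\ref{theo:upper}, rescale the polynomial of Theorem~\ref{theo:smooth} with $r=(d+2)b$. Then $h_b=Cb^{p-1}$, and the nonlinear coefficients of $Q_f$ are $O(b^{p'-1})$. In both cases we may assume that $h_b\ge b^m$. Since $\E U_i=0$, we also have $D_b=o(b)$, and this is uniform over the class in the second case. We take $b$ sufficiently small throughout.

\paragraph{Step 1: removing interference.} Put $\delta_t=(S^t-s_0)/b$, and let $\mathcal E$ be the event that $|\delta_t|\le1$ for $t_0\le t\le t_0+T$. By Theorem~\ref{theo:finite}, $\PP(\mathcal E^c)\le4Te^{-nb^2/C}$.

On $\mathcal E$ we have $|R^t-S^{t-1}|=|S^t-S^{t-1}|/a\le2b/a\le\sqrt b$ in each retained cohort. So an agent with $|G_i|>\sqrt b$ is treated exactly when $I_i=1$. Let $Y_i^\circ$ be defined like $\tilde Y_i$, with $Y_i(I_i)$ in place of $Y_i$. Then $\tilde Y_i=Y_i^\circ$ on $\mathcal E$, and $Y_i^\circ$ depends on other agents only through the posted threshold.

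By \eqref{eq:margin}, for $x\ge0$ the conditional mean of $Y_i(I_i)\,\I(|G_i|>x)$ given $\theta_i=\theta$ is
\[
J_\theta(x)=\E\Big[Y(1)\Big\{1-\Phi\Big(u+\frac{x}{\sigma|\beta|}\Big)\Big\}+Y(0)\,\Phi\Big(u-\frac{x}{\sigma|\beta|}\Big)\Big].
\]
Each derivative of $J_\theta$ is bounded, and $J_\theta(0)=V(\theta)$. Hence
\begin{equation}\label{eq:extrap}
V(\theta)-\E[Y_i^\circ\mid\theta_i=\theta]=\sum_{j=0}^{2m+2}(-1)^j\binom{2m+2}{j}J_\theta(j\sqrt b)=O(b^{m+1}),
\end{equation}
because the sum is a finite difference of order $2m+2$ with step $\sqrt b$. Also, $\E[I_i\mid\theta_i=\theta]=\Pi(\theta)$.

\paragraph{Step 2: least squares.} Index the $N$ retained agents in order of arrival. For agent $i$ in cohort $t$, put
\[
w_i=(\theta_i-\theta_0)/b=U_i+(0,\delta_{t-1}),\qquad \chi_i=\I(|\delta_{t-1}|\le1).
\]
Let $\mathbf p(w)$ be the vector of monomials of degree at most $m$, and let $\Gamma(\delta)$ be the second moment matrix of $\mathbf p(U_i+(0,\delta))$. A polynomial of degree at most $m$ that vanishes on a product grid with $m+1$ points per axis is zero. By compactness, $\Gamma(\delta)\succeq C^{-1}\mathbf I$ for $|\delta|\le1$.

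Let $\varrho_i^V$ and $\varrho_i^\Pi$ be $Y_i^\circ$ and $I_i$ minus their conditional means given $\theta_i$, and define
\[
\hat\Gamma=\frac1N\sum_i\chi_i\,\mathbf p(w_i)\mathbf p(w_i)^T,\qquad \Xi_f=\frac1N\sum_i\chi_i\,\mathbf p(w_i)\varrho_i^f .
\]
The indicators $\chi_i$ are predictable, and the residuals have bounded second moments. By orthogonality of martingale differences, both $\Xi_f$ and
\[
\hat\Gamma-\frac1T\sum_{t=t_0+1}^{t_0+T}\I(|\delta_{t-1}|\le1)\,\Gamma(\delta_{t-1})
\]
have mean square at most $C/N$. So there is an event $\mathcal E'\subset\mathcal E$, with $\PP(\mathcal E\setminus\mathcal E')\le C/N$, on which $\|\hat\Gamma^{-1}\|\le C$.

Put $\hat Q_f(w)=\{\hat f(\theta_0+bw)-f(\theta_0)\}/b$. On $\mathcal E'$, the normal equations, \eqref{eq:Q} and \eqref{eq:extrap} show that the coefficient vector of $\hat Q_f-Q_f$ equals
\begin{equation}\label{eq:coef}
b^{-1}\hat\Gamma^{-1}\Xi_f+O(h_b).
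\end{equation}
Let $\varepsilon$ be the sum of the norms of these two vectors. Then $\E[\varepsilon\,\I(\mathcal E')]\le C\{h_b+1/(b\sqrt N)\}$.

\paragraph{Step 3: the fitted equilibrium.} Suppose that $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. The nonlinear coefficients of $Q_\Pi$ are small, and $\partial_s\Pi(\theta_0)\le-1/C$. So $x\mapsto\hat Q_\Pi(0,x)$ has derivative at most $-1/C$ on $[-3,3]$, and its value at zero is at most $\varepsilon$ in size. It therefore has exactly one root $\hat x$ in $[-3,3]$, and $|\hat x|\le C\varepsilon<1$. Since $|\delta_{t_0}|\le1$, this is the root nearest to $\delta_{t_0}$. Thus $\hat s=s_0+b\hat x$, and
\[
\nabla\hat f(\beta_0,\hat s)=\nabla\hat Q_f(0,\hat x)=\nabla f(\theta_0)+O(\varepsilon).
\]
By \eqref{eq:tau}, $|\hat\tau-\tau|\le C\varepsilon$. If instead $\varepsilon>\varepsilon_0$, the loss is at most $1\le\varepsilon/\varepsilon_0$. Altogether,
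\[
\E\,\ell(\hat\tau,\tau)\le C\Big(h_b+\frac1{b\sqrt N}+Te^{-nb^2/C}\Big).
\]
This proves Theorem~\ref{theo:cons} and \eqref{eq:upper}.

\paragraph{Step 4: asymptotic normality.} Under the stated conditions, Theorem~\ref{theo:finite} and a union bound give $\max_{t_0\le t\le t_0+T}|\delta_t|\to0$ in probability. Hence $\hat\Gamma\to\Gamma(0)$ in probability.

As $\theta\to\theta_0$ and $b\to0$, the pair $(Y^\circ,I)$ converges almost surely to $(Y(W),W)$. Indeed, the margin is continuous in $\theta$ and almost surely nonzero at $\theta_0$, and the weights in \eqref{eq:donut} sum to one. The pair is dominated by $C(1+|Y(0)|+|Y(1)|)$, which is square integrable. This gives convergence of the conditional covariances and the Lindeberg condition. By the martingale central limit theorem,
\[
\sqrt N\,\hat\Gamma^{-1}(\Xi_V-\lambda\Xi_\Pi)\Rightarrow N\big(0,\operatorname{Var}(Y(W)-\lambda W)\,\Gamma(0)^{-1}\big).
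\]
The grid is invariant under sign changes and permutations of coordinates. So the block of $\Gamma(0)^{-1}$ for the linear monomials is $\varpi_m\mathbf I_{d+1}$ for some $\varpi_m$. For $m=1$, $\Gamma(0)$ is the identity.

We have $b\sqrt N\,h_b\to0$ and $b\sqrt N\,\varepsilon=O_p(1)$. The nonlinear coefficients of $\hat Q_f$ are $o_p(1)$, so $\nabla\hat Q_f(0,\hat x)=\nabla\hat Q_f(0)+o_p(\varepsilon)$. Linearizing \eqref{eq:est} now gives
\[
\hat\tau-\tau=\big[\,\mathbf I_d\;\;\nabla s\,\big]\,\nabla\big\{(\hat Q_V-Q_V)-\lambda(\hat Q_\Pi-Q_\Pi)\big\}(0)+o_p(\varepsilon).
\]
The limit follows from \eqref{eq:coef}. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}

We first bound the information that one agent can supply.

\begin{lemm}\label{lem:mix}
Let $x$ and $\tilde x$ be random vectors bounded by a constant, and let $\epsilon\sim N(0,\sigma^2\mathbf I_d)$ be independent of them. The Kullback--Leibler divergence between the laws of $x+\epsilon$ and $\tilde x+\epsilon$ is at most $C(\E|x-\tilde x|)^2$.
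\end{lemm}

\begin{proof}
Each density is at least $C^{-1}e^{-C|y|-|y|^2/(2\sigma^2)}$ at $y$. By the mean value theorem, the two densities differ by at most $C\,\E|x-\tilde x|\,e^{C|y|-|y|^2/(2\sigma^2)}$. This bounds the $\chi^2$ divergence, which dominates the Kullback--Leibler divergence.
\end{proof}

\paragraph{The base population.} By rotation, take $\beta_0=\e_1$. Let $\psi_0(x)=|x|^2/(4\alpha)$, for which $k(u,\beta)=k_0(u)=\phi(u)/(2\alpha\sigma^2)$. If $\eta>0$, let $\tilde Z$ have independent coordinates with CDF $x^\eta$ on $[0,1]$. If $\eta=0$, let $\tilde Z=0$. We use two properties, which are trivial for $\eta=0$.

First, the density of a coordinate is nonincreasing on $(0,\infty)$, so its $L^1$ distance from its translate by $r$ is at most $2|r|^\eta$. The laws of $\tilde Z$ and $\tilde Z+z$ are thus within $2d|z|^\eta$ in total variation norm. Second, for any unit vector $\bar\beta$, the variable $\bar\beta^T\tilde Z$ falls in an interval of length $l$ with probability at most $Cl^\eta$. To see this, condition on all coordinates except the one with the largest weight in absolute value.

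There are two groups, and $Y(0)=0$ in both. Group 1 has mass $\pi_1=\min\{q,1-q\}/2$, outcome $Y(1)=1$, and $Z=\tilde Z-\sigma k_0(0)\e_1$. Group 2 has $Y(1)=0$ and $Z=\tilde Z+z_2\e_1$. Both have conjugate cost $\psi_0$. As $z_2$ varies, $1-\Pi(\e_1,0)$ takes every value in $(\pi_1,1-\pi_1)$. We choose $z_2$ so that it equals $q$, which gives $\theta_0=(\e_1,0)$. By the first property, Assumption~\ref{as:diffuse} holds for large $L$, and it continues to hold if the cost of group 1 is changed.

Each alternative below changes only group 1, has smooth costs, and leaves $u$ unchanged at every policy $(\e_1,s)$. The alternatives therefore share $\theta_0$. They also share the constant
\[
\lambda=\frac{\E[\Delta\,\phi(u)\,\partial_su]}{\E[\phi(u)\,\partial_su]}\in(0,1).
\]
Differentiating \eqref{eq:foc} and \eqref{eq:PiV} at $\theta_0$ shows that the second coordinate of the gradient is
\begin{equation}\label{eq:tau2}
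\tau_2=\E\Big[\frac{(\Delta-\lambda)\,\phi(u)}{1+k_0'(u)}\Big\{\frac{Z_2}{\sigma}+\frac{\partial_2\psi(x_u)}{\sigma}+\frac{\phi(u)\,\partial_1\partial_2\psi(x_u)}{\sigma^2}\Big\}\Big],\qquad x_u=\frac{\phi(u)}{\sigma}\e_1 .
\end{equation}
In particular, $x_0=\phi(0)\e_1/\sigma$ is the marginal reward of an agent with even odds.

\paragraph{Part (a): the alternatives.} Let $B_0(t)=e^{-1/(1-t)}$ for $t<1$, and $B_0(t)=0$ otherwise. Put $B(x)=(\e_2^Tx)\,B_0(|x-\e_1/2|^2)$, which is smooth and supported in $\{|x|\le3/2\}$. On the first axis, $\partial_1B=0$. For $t\le0$,
\begin{equation}\label{eq:bump}
\partial_2B(t\e_1)\ge0,\qquad \partial_1\partial_2B(t\e_1)=(2t-1)\,B_0'\big((t-\tfrac12)^2\big)\ge0,
\end{equation}
and the last expression is at least $1/C$ for $t\in[-1/4,0]$. Under $F_\pm$, give group 1 the conjugate cost
\[
\psi_\pm(x)=\psi_0(x)\pm A\,\delta^{\gamma+1}B\Big(\frac{x-x_0}{\delta}\Big),\qquad \delta=\min\Big\{1,\frac{\phi(0)}{3\sigma}\Big\}\,N^{-\frac1{2p}},
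\]
where $A>0$ is a small constant.

Since $\gamma\ge1$, the Hessian of $\psi_\pm$ lies between $\mathbf I/(4\alpha)$ and $\mathbf I/\alpha$ for small $A$. The gradient is bounded in $H^\gamma$ on $\{|x|\le1/\sigma\}$, uniformly in $\delta$, and $\psi_\pm=\psi_0$ near the origin. By Lemma~\ref{lem:conj}, the corresponding costs are smooth, $\alpha$-strongly convex, and minimized at $c(0)=0$. So $F_\pm\in\mathcal F(\gamma,\eta,L)$ for large $L$. Since $\partial_1B=0$ on the first axis, $k(u,\e_1)$ is unchanged, as required.

\paragraph{Part (a): separation.} In group 1, \eqref{eq:foc} gives $|u|\le C\tilde Z_1$ at $\theta_0$. We have $(x_u-x_0)/\delta=t\e_1$, where
\[
t=\frac{\phi(u)-\phi(0)}{\sigma\delta}\in\Big[-\frac{Cu^2}{\delta},\,0\Big].
\]
Hence $t\ge-1/4$ whenever $\tilde Z_1\le\sqrt\delta/C$, an event of probability at least $\delta^{\eta/2}/C$. By \eqref{eq:tau2} and \eqref{eq:bump}, every agent makes a nonnegative contribution to $\tau_2(F_+)-\tau_2(F_-)$. Keeping only this event gives
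\begin{equation}\label{eq:gap}
\tau_2(F_+)-\tau_2(F_-)\ge C^{-1}A\,\delta^{\gamma-1+\eta/2}=C^{-1}A\,\delta^{p-1}.
\end{equation}

\paragraph{Part (a): information.} Fix any policy and an agent in group 1. Let $(x^*,u)$ be her response under $\psi_0$, and let $x^*_\pm$ be her response under $\psi_\pm$. The gradients of these conjugates differ by at most $CA\delta^\gamma$. Since $\rho<1$, \eqref{eq:foc} gives $|x^*_\pm-x^*|\le CA\delta^\gamma$.

If $\phi(u)\bar\beta/\sigma$ is farther than $3\delta/2$ from $x_0$, then $(x^*,u)$ also solves \eqref{eq:foc} for $\psi_\pm$, and so $x^*_\pm=x^*$. Otherwise, $\phi(u)\ge\phi(0)-3\sigma\delta/2\ge\phi(0)/2$, which forces $|u|\le C\sqrt\delta$. This confines $\bar\beta^T\tilde Z$ to an interval of length $C\sqrt\delta$, an event of probability at most $C\delta^{\eta/2}$. Therefore
\[
\E|x_+^*-x_-^*|\le CA\,\delta^{p}\qquad\text{for every policy.}
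\]

The potential outcomes reveal only the group, and group 2 has the same law under both alternatives. By Lemma~\ref{lem:mix}, each agent contributes a divergence of at most $CA^2\delta^{2p}$, whatever policy she is shown. By the chain rule, the whole experiment has divergence at most $CNA^2\delta^{2p}\le CA^2$. This is at most $1/2$ for small $A$. Lemma~\ref{lem:lecam} and \eqref{eq:gap} prove part (a).

\paragraph{Part (b).} Use the base population with $\eta=0$, so that $u=0$ in group 1 at $\theta_0$. For $0<A\le1/(4\alpha)$, give this group
\[
\psi_\pm(x)=\psi_0(x)\pm A\,(\e_1^Tx)(\e_2^Tx),\qquad Z_\pm=-\sigma k_0(0)\e_1\mp\frac{A\,\phi(0)}{\sigma}\e_2 .
\]
Again $u$ is unchanged at every policy $(\e_1,s)$. In group 1, the three terms in braces in \eqref{eq:tau2} sum to $\pm A\phi(0)/\sigma^2$. So the gradients differ by at least $A/C$.

At $\theta_0$, the change in effort exactly offsets the change in $Z$, so $x^*$ does not depend on the signed amplitude $\pm A$. By the implicit function theorem, $x^*$ is jointly smooth in this amplitude and in $\theta$. Hence $|x^*_+-x^*_-|\le CAb$ whenever $|\theta-\theta_0|\le b$, and the experiment has divergence at most $CNA^2b^2$. Take $A=C^{-1}\min\{1,1/(b\sqrt N)\}$ and apply Lemma~\ref{lem:lecam}. \qed

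\subsection{Proof of Corollary~\ref{coro:minimax}}

Since $N\le n^{1+\upsilon}$, we have $nb^2\ge n^{1-(1+\upsilon)/p}$, which is a positive power of $n$. So $T\ge C\log n$ ensures that $\kappa^{t_0}\le b^2$, and the last term of \eqref{eq:upper} is negligible. The other two terms both equal $N^{-(p-1)/(2p)}$. The experiment uses $2N$ agents including the burn-in, which affects only the constant. Theorem~\ref{theo:lower}(a) gives the matching lower bound. \qed

\end{document}
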